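# A Short Proof of the Logarithmic Bound for Distributed Routing with Depots on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider uncapacitated multi-depot routing in which each of $m$ servers is given a fixed region of a metric space before the requests are known. Hwang, Jaillet and Zhou proved that, when the depots form a line, their Level partition has approximation ratio $O(\log m)$. We give a short, self-contained proof of this theorem, for the same partition and in every metric space. The proof cuts each optimal tour into pieces that are short compared with their distance to the depots. Each piece then involves only nearby servers, and at most two of them per level.

With $k=\lceil\log_2(m-1)\rceil$ and the original parameter $\lambda=3/4$, the bound improves from $9000(k+2)$ to $134(k+1)$. We also show that the worst-case ratio of the Level partition is at least $k+1$. Applied to a different partition, the cutting argument gives a constant ratio for depots on a line or in a Euclidean space of fixed dimension. Combined with a theorem of Jia et al., it gives ratio $O(\log^2 m)$ for arbitrary depots.

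## 1 Introduction

A fleet of servers, each based at its own depot, has to visit a set of requests while travelling as little as possible in total. If the servers cannot communicate, they can divide the territory in advance, so that each visits the requests that fall in its own region. How much does this lose against a planner who sees all the requests?

Hwang, Jaillet and Zhou [1] posed this question. They showed that assigning every point to its nearest depot can lose a factor of $m$, the number of servers, even when the depots form a line. Their main theorem states that for such depots another scheme, the Level partition, loses only a factor of $O(\log m)$. In this paper, we give a simpler proof of that theorem.

### 1.1 Our Contributions

First, in Section 3.2, we prove Theorem 3.2 of [1] for every metric space, every $m\ge2$ and every admissible parameter $\lambda\in(1/2,1)$. The proof consists of three short lemmas (Appendices A.1–A.3) and uses no outside result. It simplifies the original in two places.

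- The original proof converts an optimal solution into a "responsible" one, then into a "non-oscillating" one, and finally into a distributed one. We replace all three conversions with one greedy pass along each optimal tour (Lemma 3.1).
- The original proof compares the assigned depot with other depots through a nested case analysis across the levels. We obtain this comparison by looking at a single depot, the one of highest level near the request (Lemma 3.2).

Second, we show that the logarithm is necessary for the Level partition (Theorem 3.2). This point was left undecided in [1].

Third, in Section 3.3, we apply Lemma 3.1 to a standard construction from metric geometry. This gives positive answers to Open Problems 1, 2 and 4 of [1]. The proof of the main theorem does not depend on the second or third contribution.

### 1.2 Related Work

The earlier work that we draw on falls into three classes.

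**Multi-depot routing without communications.** The model, the Level partition and the $O(\log m)$ theorem are due to [1], and we know of no other proof of the theorem. (Hwang's thesis [2] also treats a distributed problem. We have not consulted its full text, and our comparisons are with [1].) Two of our lemmas have counterparts in [1]. Lemma 3.2 is a form of the distance claim in its Appendix A.5, and the second step of our proof resembles the first, easy case there. The three-region inequality behind Lemma 3.3 appears in its Appendix A.7. We reprove that inequality and use it only to count regions.

**Whitney covers.** Working at a scale proportional to the distance from a given subset is Whitney's classical idea. The two hypotheses of Lemma 3.1 are modelled on the Whitney-type covers that Lang and Schlichenmaier [3] use for Lipschitz extension; see also Basso [4]. The partition in Section 3.3 is a simple version of such a cover. Cutting a path into pieces according to their distance from a set of terminals is also familiar from Steiner point removal [5, 6].

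**Universal approximation.** Jia et al. [7] introduced sparse partitions for the universal TSP and Steiner tree problems; see [6] for later developments. The guarantees of [7] for those problems depend on the number of points in the whole space. In Section 3.3 we apply their partitions to the depots alone.

## 2 Problem Formulation

We use the offline model of [1]. There are $m\ge2$ servers with distinct depots $x_0,\dots,x_{m-1}$ in a metric space $(\mathbb M,d)$. An instance is a finite set $I\subseteq\mathbb M$ of requests. Let $TSP_i(S)$ be the length of a shortest tour that starts and ends at $x_i$ and visits $S$. The optimal cost is

$$OPT(I)\triangleq\min_{S_0\cup\dots\cup S_{m-1}=I}\ \sum_i TSP_i(S_i).$$

**Definition 2.1.** A *partition scheme* divides $\mathbb M$ into regions $M_0,\dots,M_{m-1}$ that may depend on the depots but not on $I$. Its cost is

$$DIS(I)\triangleq\sum_i TSP_i(I\cap M_i).$$

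Its *approximation ratio* is at most $\alpha$ if $DIS(I)\le\alpha\,OPT(I)$ for every $I$.

We write $h(p)\triangleq\min_i d(p,x_i)$. By the triangle inequality, $|h(p)-h(q)|\le d(p,q)$.

**Definition 2.2.** A finite nonempty set $P\subseteq\mathbb M$ is *small* if $\operatorname{diam}P<h(q)$ for every $q\in P$.

## 3 Static Partition Schemes

### 3.1 General Depot Configuration

The following lemma (proved in Appendix A.1) holds for any depots. It is the only step of our upper bounds that deals with routes.

**Lemma 3.1.** *Suppose that a partition scheme has the following two properties.*

*(a) If $p\in M_i$, then $d(p,x_i)\le A\,h(p)$.*

*(b) Every small set meets at most $K$ regions.*

*Then $DIS(I)\le(6A+1)K\cdot OPT(I)$ for every instance $I$.*

### 3.2 Depots on a Line

Suppose now that the depots form a line, that is, $d(x_a,x_b)+d(x_b,x_c)=d(x_a,x_c)$ whenever $a<b<c$. The space $\mathbb M$ remains arbitrary.

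**The Level Partition.** We recall the construction of [1]. Fix $\lambda\in(1/2,1)$, and put $k\triangleq\lceil\log_2(m-1)\rceil$ and $N\triangleq2^k$. For $m\le i\le N$, let $x_i$ be a copy of $x_{m-1}$; points assigned to a copy are served by server $m-1$. Choose coordinates $t_0\le\dots\le t_N$ with $d(x_i,x_j)=|t_i-t_j|$.

The *level* of an index $i\ge1$ is the largest $l$ such that $2^l$ divides $i$. Index $0$ has level $k+1$. For $0<i<N$ of level $l$, put $i^\pm\triangleq i\pm2^l$. Also put $N^-\triangleq0$ and $N^+\triangleq N$. For every $i\ge1$:

- $i^-$ has higher level than $i$, and so does $i^+$ unless $i=N$;
- every index other than $i$ strictly between $i^-$ and $i^+$ has lower level than $i$.

For $0<i<N$, let $\tau_i$ be the set of points $p$ with

$$d(p,x_{i^-})\le d(x_{i^-},x_i)+\lambda\, d(x_i,x_{i^+})\quad\text{and}\quad d(p,x_{i^+})\le d(x_{i^+},x_i)+\lambda\, d(x_i,x_{i^-}).$$

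In coordinates, these two conditions read

$$t_{i^-}+d(p,x_{i^-})\le(1-\lambda)t_i+\lambda t_{i^+},\tag{1}$$

$$t_{i^+}-d(p,x_{i^+})\ge(1-\lambda)t_i+\lambda t_{i^-}.\tag{2}$$

Since $\lambda<1$, they imply

$$d(p,x_{i^\pm})\le t_{i^+}-t_{i^-}\qquad(0<i<N,\ p\in\tau_i).\tag{3}$$

The set $\tau_N$ is defined by (2) alone, which says $d(p,x_N)\le\lambda\,d(x_0,x_N)$. Finally, $\tau_0\triangleq\mathbb M$.

The Level partition $LEV$ assigns $p$ to an index $i$ of lowest level such that $p\in\tau_i$. (Ties do not matter. If $p\in\tau_a\cap\tau_b$ with $a<b$ of equal level, then (1) for $a$, (2) for $b$ and the triangle inequality force $t_a=t_b$.)

Put

$$A_\lambda\triangleq1+\frac{3\lambda-1}{(2\lambda-1)(1-\lambda)},\qquad\text{so that }A_{3/4}=11.$$

The main theorem of [1], with a smaller constant, is the following.

**Theorem 3.1.** *If the depots form a line and $\lambda\in(1/2,1)$ is fixed, then for every instance $I$,*

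$$DIS^{LEV}(I)\le(12A_\lambda+2)(k+1)\,OPT(I)=O(\log m)\,OPT(I).$$

*For $\lambda=3/4$, the factor is $134(k+1)$.*

We need two lemmas, one for each hypothesis of Lemma 3.1. They are proved in Appendices A.2 and A.3.

**Lemma 3.2.** *If $LEV$ assigns $p$ to index $i$, then $d(p,x_i)\le A_\lambda h(p)$.*

**Lemma 3.3.** *A small set meets $\tau_i$ for at most two indices $i$ of each level.*

*Proof of Theorem 3.1.* Levels $k$ and $k+1$ contain one index each, so by Lemma 3.3 a small set meets at most $2k+2$ regions. By Lemma 3.2, we may apply Lemma 3.1 with $A=A_\lambda$ and $K=2k+2$. ∎

The next theorem (proved in Appendix A.4) shows that this analysis is tight up to a factor depending only on $\lambda$.

**Theorem 3.2.** *For every $m\ge2$ and $\lambda\in(1/2,1)$, the supremum of $DIS^{LEV}(I)/OPT(I)$, over all instances and all configurations of $m$ collinear depots in the Euclidean plane, is at least $k+1$.*

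### 3.3 Depots with Sparse Partitions

Call the depot set *$(\sigma,\kappa)$-sparse* if, for every $\Delta>0$, it can be partitioned into clusters of diameter at most $\sigma\Delta$ so that every set of depots of diameter at most $\Delta$ meets at most $\kappa$ clusters. We use three examples.

- Depots on a line are $(1,2)$-sparse: use half-open coordinate intervals of length $\Delta$.
- Depots in Euclidean $\mathbb R^D$ are $(\sqrt D,2^D)$-sparse: use half-open grid cubes of side $\Delta$.
- Any $m$ depots are $(O(\log m),O(\log m))$-sparse.

The third example follows, with $R=\sigma\Delta$, from this theorem of Jia et al. [7] (see also [6, Table 1]). There are $\sigma,\kappa=O(\log m)$ such that, for every $R>0$, every $m$-point metric space has a partition into clusters of diameter at most $R$ in which each ball of radius $R/\sigma$ meets at most $\kappa$ clusters.

**The Whitney Partition.** For each integer $j$, fix a clustering of the depots as above for $\Delta=6\cdot2^j$, and choose one depot in each cluster as its leader. For each point $p$, fix a nearest depot $\nu(p)$. If $h(p)=0$, assign $p$ to $\nu(p)$. If $2^j\le h(p)<2^{j+1}$, assign $p$ to the leader of the cluster containing $\nu(p)$ in the $j$th clustering.

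**Theorem 3.3.** *If the depot set is $(\sigma,\kappa)$-sparse, the Whitney partition has approximation ratio at most $2\kappa(36\sigma+7)$. In particular, the clusterings above give ratio at most $172$ for depots on a line, at most $2^{D+1}(36\sqrt D+7)$ in $\mathbb R^D$, and $O(\log^2m)$ for arbitrary depots in any metric space.*

The proof is in Appendix A.5.

## 4 Open Problems

Our results leave two questions unanswered.

**Open Problem 1.** What is the best approximation ratio that a partition scheme can guarantee for depots on a line?

Theorem 3.3 shows that it is at most $172$. We have not tried to optimize this number.

**Open Problem 2.** Can the ratio $O(\log^2m)$ for arbitrary depots be improved?

In particular, we do not decide Open Problem 5 of [1], which asks whether a constant ratio is always possible.

## A Appendix

### A.1 Proof of Lemma 3.1

By (a), a request with $h(p)=0$ lies at the depot of its own server and costs nothing. We ignore such requests.

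Fix one tour of an optimal solution, of length $L$. For each request $q$ that it serves, let $s(q)$ be the distance travelled when $q$ is served. Then $d(q,q')\le|s(q)-s(q')|$. Also $s(q)+h(q)\le L$, because the tour ends at a depot.

We split these requests into groups. Take the earliest request $p$ not yet grouped and put $r\triangleq h(p)/2$. Form the group $P$ of all $q$ with $s(q)\in[s(p),s(p)+r)$, and repeat. The intervals used are disjoint and lie in $[0,L]$, so the values $r$ sum to at most $L$.

A group $P$ has diameter less than $r$ and contains a point $p$ with $h(p)=2r$. Hence

$$r<h(q)<3r\qquad\text{for all }q\in P.$$

So $P$ is small, and by (b) it meets at most $K$ regions. For each such region $M_i$, let server $i$ make a round trip through $P\cap M_i$ in the order of the tour. By (a), the first and last legs have length at most $3Ar$ each. The legs in between total at most $r$. Thus $P$ is served at cost at most $(6A+1)Kr$.

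Summing over all groups of all optimal tours gives at most $(6A+1)K\cdot OPT(I)$. The round trips of server $i$ concatenate to a tour through $I\cap M_i$, so their total length is at least $TSP_i(I\cap M_i)$. ∎

### A.2 Proof of Lemma 3.2

Put $r\triangleq h(p)$ and $w\triangleq r/(2\lambda-1)$. Conditions (1) and (2) are unchanged when all coordinates are shifted by a constant, so assume that a depot nearest to $p$ has coordinate $0$. Then

$$|t_j|-r\le d(p,x_j)\le|t_j|+r\qquad\text{for all }j.\tag{4}$$

Let $c$ be an index of highest level among those with $|t_c|\le w$.

*Step 1: $p\in\tau_c$.* This is trivial if $c=0$, so let $c\ge1$. Since $c^-$ has higher level than $c$, we have $t_{c^-}<-w$. Likewise $t_{c^+}>w$ if $c<N$, while $t_{c^+}=t_N\ge0$ if $c=N$. In both cases (4) gives

$$t_{c^+}-d(p,x_{c^+})\ \ge\ -r\ =\ (1-\lambda)w-\lambda w\ \ge\ (1-\lambda)t_c+\lambda t_{c^-},$$

which is (2). If $c<N$, we get (1) in the same way:

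$$t_{c^-}+d(p,x_{c^-})\ \le\ r\ =\ -(1-\lambda)w+\lambda w\ \le\ (1-\lambda)t_c+\lambda t_{c^+}.$$

*Step 2: $|t_i|\le(r+\lambda w)/(1-\lambda)$.* The right side is at least $w$, so the claim holds if $i=c$. By Step 1, the level of $i$ is at most that of $c$.

If $i>c$, it follows that $i^-\ge c$, and hence $t_i\ge t_{i^-}\ge-w$. By (2) and (4),

$$(1-\lambda)t_i-\lambda w\ \le\ t_{i^+}-d(p,x_{i^+})\ \le\ r.$$

If $i<c$, then $0<i<N$, because only index $0$ has the top level. Now $i^+\le c$, and hence $t_i\le t_{i^+}\le w$. By (1) and (4),

$$(1-\lambda)t_i+\lambda w\ \ge\ t_{i^-}+d(p,x_{i^-})\ \ge\ -r.$$

The claim follows in both cases. Finally, (4) gives

$$d(p,x_i)\le r+\frac{r+\lambda w}{1-\lambda}=A_\lambda r.\qquad∎$$

### A.3 Proof of Lemma 3.3

Suppose that a small set contains points $p\in\tau_a$, $q\in\tau_b$ and $p'\in\tau_c$, where $a<b<c$ have the same level $l$. These indices lie strictly between $0$ and $N$ and are at least $2^{l+1}$ apart. So $a^+\le b^-$ and $b^+\le c^-$. By the triangle inequality and (3),

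$$\begin{aligned}
d(p,p')&\ \ge\ (t_{c^+}-t_{a^-})-d(p,x_{a^-})-d(p',x_{c^+})\\
&\ \ge\ t_{c^-}-t_{a^+}\ \ge\ t_{b^+}-t_{b^-}\ \ge\ d(q,x_{b^-})\ \ge\ h(q).
\end{aligned}$$

This contradicts Definition 2.2. ∎

### A.4 Proof of Theorem 3.2

Let $x_i=(t_i,0)$, where $t_0=0$ and $t_i=1+\varepsilon\min(i,m-1)$ for $1\le i\le N$. By the choice of $k$, we have $t_1<t_2<t_4<\dots<t_{2^k}$. Let $u$ be a unit vector at distance $1/2$ from $(1,0)$, and take the requests

$$p_l\triangleq t_{2^l}\,u,\qquad l=0,\dots,k.$$

As $\varepsilon\to0^+$, all requests tend to $u$ and all depots except $x_0$ tend to $(1,0)$. Take $\varepsilon>0$ sufficiently small.

If $i\ge1$ is not a power of two, then $i^-\ge1$. By (3), $\tau_i$ lies within distance $N\varepsilon$ of $x_{i^-}$, so it contains no request.

If $i=2^j$, then $i^-=0$. Every request satisfies (2), since its left side tends to $1/2$ and its right side to $1-\lambda<1/2$. Condition (1) is imposed only for $j<k$. For $p_l$ it reads

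$$t_{2^l}\le(1-\lambda)t_{2^j}+\lambda t_{2^{j+1}},$$

which holds exactly when $l\le j$.

Hence $p_l$ is assigned to index $2^l$. So $k+1$ different servers each make a round trip whose length tends to $1$. On the other hand, server $1$ alone can visit all the requests with a tour whose length tends to $1$. ∎

### A.5 Proof of Theorem 3.3

If $2^j\le h(p)<2^{j+1}$, the depot assigned to $p$ is at distance at most $h(p)+6\sigma2^j\le(1+6\sigma)h(p)$ from $p$. If $h(p)=0$, it is at distance $0$. So (a) holds with $A=1+6\sigma$.

Let $P$ be small. For $p,q\in P$ we have $0<h(q)\le h(p)+d(p,q)<2h(p)$, so the points of $P$ use at most two values of $j$. If $p$ and $q$ use the same $j$, then

$$d(\nu(p),\nu(q))\le h(p)+d(p,q)+h(q)<6\cdot2^j.$$

The nearest depots of the points using this $j$ therefore lie in at most $\kappa$ clusters. So (b) holds with $K=2\kappa$, and Lemma 3.1 gives the ratio $2\kappa(36\sigma+7)$. ∎
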